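# Joint Kullback–Leibler optimism: dimension-free credible bounds on policy values

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider model-based Bayesian reinforcement learning with independent Dirichlet posteriors over transitions, and ask how much Kullback–Leibler (KL) optimism is needed to bound the value of a policy with posterior probability $1-\delta$. Existing KL bounds give every state-action pair its own budget, which grows with the number of states. We prove that a single budget of $\log(1/\delta)$, shared by all pairs, is enough once two pseudo-counts of each pair may be reassigned to an ideal state. The result holds for every discounted Markov decision process, with or without cycles, and for all Dirichlet parameters. A bound at least as tight is the value of a convex program. As a consequence, the familiar $1/\sqrt n$ uncertainty terms add in quadrature across pairs at every sample size, up to corrections of order $1/n$. Finally, we show that the reassignment cannot be dropped and that the budget cannot be reduced by a constant factor.

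**Keywords** Model-based Bayesian reinforcement learning · Dirichlet posterior · Credible bound · Kullback–Leibler divergence

## 1 Introduction

An optimistic agent evaluates a policy in the most favorable of a set of plausible models. In Bayesian optimistic KL exploration (BOKLE), Lee et al. (2019) take this set to be a product of KL balls, one for each state-action pair. They support the choice by observing that KL spheres are the contours of a Dirichlet density.

Applied to the whole posterior, the same observation suggests a different set. Log densities of independent Dirichlets add, so the contours are those of

$$\sum_{s,a} n_{sa}\,D_{KL}(\mathbf q_{sa}\,\|\,\mathbf p_{sa}), \tag{1}$$

where $n_{sa}$ is the total count and $\mathbf q_{sa}$ is the center. How large must this joint ball be for its optimistic value to be a credible upper bound? To contain the unknown model, it needs a radius of about $|S|^2|A|/2$ when all counts are large. However, the value of a policy is a single number, and large-sample theory suggests that the radius $\log(1/\delta)$ should do. The question is whether this remains true when the model is arbitrarily large and the counts are small.

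In this paper, we show that it is false as stated and becomes true after a small correction. It suffices to let the agent reassign two pseudo-counts of each pair to an ideal state. The probability that the value exceeds its maximum over the ball of radius $x$ is then at most $e^{-x}$. There is no prefactor, no union bound, and no condition on the counts, the number of states or the discount factor.

The correction has the order of the $1/n$ bonuses of BOKLE and of Bayesian exploration bonus (BEB) (Kolter and Ng 2009). Optimism at this scale was introduced to approximate Bayes-optimal behavior. Our result shows that it is also the only part of a credible bound that must be paid in full at every pair.

The closest earlier result is the KL tail bound for a linear function of one Dirichlet vector (Riou and Honda 2020; Baudry et al. 2021; Tiapkin et al. 2022). A value function is a nonlinear function of many such vectors, and on a cycle each vector multiplies values that depend on it. We remove this dependence by an exact representation of the posterior value through random quantiles. We then control those quantiles by a new comparison inequality for Dirichlet means. Related work is reviewed in the next section.

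## 2 Background

Consider a Markov decision process (MDP) with finite state and action sets $S$ and $A$, known rewards $R(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. Let $H=1/(1-\gamma)$, and write $e=(s,a)$ for a state-action pair. For a transition model $P=\{\mathbf p_e\}$ and a stationary, possibly randomized policy $\pi$, the value function solves

$$V^\pi_P(s)=\sum_a\pi(a|s)\big[R(s,a)+\gamma\,\mathbf p_{sa}\cdot V^\pi_P\big].$$

We write $J^\pi(P)=\mu\cdot V^\pi_P$ and $J^*(P)=\max_\pi J^\pi(P)$.

The belief is the flat Dirichlet-multinomial distribution (Duff 2002). The unknown model $\Theta=\{\boldsymbol\theta_e\}$ has independent rows $\boldsymbol\theta_e\sim\mathrm{Dir}(\boldsymbol\alpha_e)$. The parameters $\alpha_{ei}\ge0$ are real, and a zero parameter means that the transition is impossible. The total count is $n_e=\sum_i\alpha_{ei}>0$, the mean is $\mathbf q_e=\boldsymbol\alpha_e/n_e$, and the mean model is $\bar P=\{\mathbf q_e\}$. With this center, Eq. (1) gives the contours of the density in log-odds coordinates. All probabilities refer to the belief, so $\pi$ may be chosen after seeing the data.

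We now review what is known about the posterior of $J^\pi(\Theta)$. For one row and a fixed vector $V$, the probability that $\boldsymbol\theta\cdot V$ exceeds $\max\{\mathbf p\cdot V: nD_{KL}(\mathbf q\|\mathbf p)\le x\}$ is at most $e^{-x}$ (Tiapkin et al. 2022, Theorem D.1). Gaussian refinements with shifted pseudo-counts are due to Alfers and Dinges (1984) for the beta distribution and to Belomestny et al. (2023) for Dirichlet sums.

Bounds for one row are usually lifted to an MDP by a union bound and a Bellman recursion. For the percentile criterion of Delage and Mannor (2010), Lobo et al. (2023) do this with exact quantiles at level $\delta/|S|$. The local widths then add linearly along trajectories, as if all rows erred in the same direction.

Other approaches avoid the union bound but assume an acyclic model. The variance bound of O'Donoghue et al. (2018) and the cumulant bound of O'Donoghue (2021) weight each local uncertainty by its occupancy, whereas the asymptotic variance involves squared occupancies. Luis et al. (2023) characterize the variance exactly, which does not give exponential tails.

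For models with cycles, Mannor et al. (2007) derive large-sample approximations to the bias and variance of estimated values. Empirical likelihood intervals with one degree of freedom (Owen 1988), applied to policy evaluation by Dai et al. (2020), are calibrated asymptotically.

These results motivate a bound that has the large-sample width, allows cycles, and is valid for all counts.

## 3 Joint KL optimism

As in R-MAX (Brafman and Tennenholtz 2002), we add an ideal absorbing state $\star$ with reward 1, and hence value $H$. It is unreachable under $\Theta$.

**Definition 1** An *$\eta$-relabeling* of $\boldsymbol\alpha_e$ is a distribution $\mathbf q'_e=\boldsymbol\alpha'_e/n_e$ on $S\cup\{\star\}$ such that $0\le\alpha'_{ei}\le\alpha_{ei}$ for $i\in S$ and $\alpha'_{e\star}\le\eta$. The *joint optimistic value* with budget $x\ge0$ is

$$U^\pi_\eta(x)=\sup\Big\{J^\pi(P):\ \sum_e n_eD_{KL}(\mathbf q'_e\,\|\,\mathbf p_e)\le x\Big\}, \tag{2}$$

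where the supremum is over all $\eta$-relabelings $\mathbf q'_e$ and all distributions $\mathbf p_e$ on $S\cup\{\star\}$.

Relabeling resembles the artificial observations of BOLT (Araya-López et al. 2012). Their number is the planning horizon in the analysis of BOLT, while we will use $\eta=2$.

The constraint in Eq. (2) couples the rows, and such problems are NP-hard for general uncertainty sets (Wiesemann et al. 2013). We therefore also give a convex program. Let $h(r)=-r\log r-(1-r)\log(1-r)$. For a pair $e$, let $i$ range over the support of $\boldsymbol\alpha_e$. For a vector $\mathbf k$ with $0<k_i<\alpha_{ei}$ and sum $k$, define

$$\Psi_e(\mathbf k)=n_e\,h\Big(\frac{k}{n_e}\Big)-\sum_i\alpha_{ei}\,h\Big(\frac{k_i}{\alpha_{ei}}\Big)-2\log\Big(1-\max_i\frac{k_i}{\alpha_{ei}}\Big).$$

For $t>0$ and $\mathbf z\in(0,\infty)^S$, define

$$I_e(t,\mathbf z)=\sup_{\mathbf k}\Big\{\sum_i k_i\log\frac{z_i}{t}-\Psi_e(\mathbf k)\Big\}.$$

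Letting $\mathbf k\to0$ shows that $I_e\ge0$. Let $\hat U^\pi(x)$ be the value of

$$\sup_{\mathbf z>0,\ \mathbf t>0}\ H-\mu\cdot\mathbf z\quad\text{subject to}\quad
\begin{aligned}
&z_s\ge\sum_a\pi(a|s)\big[1-R(s,a)+\gamma t_{sa}\big]\quad\forall s\in S,\\
&\sum_e I_e(t_e,\mathbf z)\le x .
\end{aligned} \tag{3}$$

Here $z_s$ plays the role of the shortfall $H-V(s)$. The program is feasible, and it is convex in $(\log\mathbf z,\log\mathbf t)$ (see Appendix A).

## 4 Credibility analysis

The following theorem is our main result.

**Theorem 1** *For every MDP, every Dirichlet belief, every stationary policy $\pi$ and every $x\ge0$, we have $\hat U^\pi(x)\le U^\pi_2(x)$ and*

$$\Pr\big(J^\pi(\Theta)>U_2^\pi(x)\big)\ \le\ \Pr\big(J^\pi(\Theta)>\hat U^\pi(x)\big)\ \le\ e^{-x}.$$

Applying the theorem to the rewards $1-R$ gives a credible lower bound. Since some deterministic policy is optimal in each model, a union bound over such policies covers the optimal value.

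**Corollary 1** *With probability at least $1-e^{-x}$, we have $J^*(\Theta)\le\max_\pi U_2^\pi(|S|\log|A|+x)$, where the maximum is over deterministic policies.*

The proof of Theorem 1 rests on three lemmas, which are proved in Appendix B. For $\tau\in(0,1)$ and $\mathbf z\in\mathbb R^S$, define the quantile

$$\mathcal Q_e(\tau;\mathbf z)=\inf\{t:\Pr(\boldsymbol\theta_e\cdot\mathbf z\le t)\ge\tau\}.$$

**Lemma 1** (Random Quantiles) *Let the $\tau_e$ be independent and uniform on $(0,1)$. For any real rewards $R$, the equation*

$$V(s)=\sum_a\pi(a|s)\big[R(s,a)+\gamma\,\mathcal Q_{sa}(\tau_{sa};V)\big]\qquad\forall s\in S$$

*has a unique solution, and this random vector has the same law as $V^\pi_\Theta$.*

Thus the quantile backup, which Lobo et al. (2023) use at a fixed level, reproduces the posterior exactly when its levels are random. Each row contributes one scalar of randomness, even on cycles.

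The vector $V$ still depends on $\tau_e$. The second lemma therefore bounds the quantile for all arguments at once.

**Lemma 2** (Uniform Comparison) *Fix $e$ and $\mathbf k$ with $0<k_i<\alpha_{ei}$ on the support of $\boldsymbol\alpha_e$. There is a measurable function $\xi:(0,1)\to[0,\infty)$ such that*

$$\sum_ik_i\log\frac{z_i}{\mathcal Q_e(\tau;\mathbf z)}\le\xi(\tau)\quad\text{for all }\tau\text{ and all }\mathbf z>0,\qquad \log\int_0^1e^{\xi(\tau)}\,d\tau\le\Psi_e(\mathbf k).$$

The last lemma converts $I_e$ into a KL divergence. The factor 2 in $\Psi_e$ becomes the number of relabeled pseudo-counts.

**Lemma 3** (Relabeling) *Let $t>0$ and $\mathbf z\in(0,\infty)^S$, and set $z_\star=0$. There are a 2-relabeling $\mathbf q'_e$ and a distribution $\mathbf p_e$ on $S\cup\{\star\}$ with*

$$\mathbf p_e\cdot\mathbf z\le t\qquad\text{and}\qquad n_eD_{KL}(\mathbf q'_e\|\mathbf p_e)\le I_e(t,\mathbf z).$$

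We now combine the lemmas. We condition on the bad event, as in Csiszár (1984), and take geometric means under the conditional law.

**Proof of Theorem 1** Let $(\mathbf z,\mathbf t)$ be feasible in Eq. (3). Lemma 3 gives a model $P$ that is feasible in Eq. (2) with $\eta=2$ and satisfies

$$z_s\ge\sum_a\pi(a|s)\big[1-R(s,a)+\gamma\,\mathbf p_{sa}\cdot\mathbf z\big].$$

The vector $H-V_P^\pi$ satisfies this with equality and vanishes at $\star$. Iterating the inequality gives $\mathbf z\ge H-V_P^\pi$. Hence $H-\mu\cdot\mathbf z\le J^\pi(P)$, which proves $\hat U^\pi(x)\le U_2^\pi(x)$.

For the tail bound, fix $\epsilon>0$ and apply Lemma 1 to the rewards $1+\epsilon-R$. This gives functions $Z_s$ and $Y_e$ of $\boldsymbol\tau=(\tau_e)$ with

$$Z_s=\sum_a\pi(a|s)\big[1+\epsilon-R(s,a)+\gamma Y_{sa}\big],\qquad Y_e=\mathcal Q_e(\tau_e;\mathbf Z). \tag{4}$$

The vector $\mathbf Z$ has the law of $(1+\epsilon)H-V^\pi_\Theta$, and all these variables lie in $[\epsilon H,(1+\epsilon)H]$. The event $B=\{\mu\cdot\mathbf Z<H-\hat U^\pi(x)\}$ has the same probability as $\{J^\pi(\Theta)>\hat U^\pi(x)+\epsilon H\}$.

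Suppose that $\Pr(B)>e^{-x}$, and let $\nu$ be the law of $\boldsymbol\tau$ given $B$. Its KL divergence from the uniform law is $-\log\Pr(B)<x$. Let $x_e$ be the divergence of its $e$-th marginal from the uniform law. Divergence from a product measure is superadditive, so $\sum_ex_e<x$. Define

$$z_s=\exp\mathbb E_\nu[\log Z_s],\qquad t_e=\exp\mathbb E_\nu[\log Y_e].$$

We claim that $(\mathbf z,\mathbf t)$ is feasible in Eq. (3). For positive random variables $X_j$, Jensen's inequality applied to $X_j/\sum_lX_l$ gives

$$\sum_j\exp\mathbb E[\log X_j]\le\exp\mathbb E\Big[\log\sum_jX_j\Big].$$

Applying this to Eq. (4) yields the first constraint. For the second, fix $e$ and $\mathbf k$. Lemma 2 and the Donsker–Varadhan inequality give

$$\sum_ik_i\log\frac{z_i}{t_e}=\mathbb E_\nu\Big[\sum_ik_i\log\frac{Z_i}{\mathcal Q_e(\tau_e;\mathbf Z)}\Big]\le\mathbb E_\nu[\xi(\tau_e)]\le x_e+\Psi_e(\mathbf k).$$

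Thus $I_e(t_e,\mathbf z)\le x_e$, and the claim follows.

Feasibility implies $H-\hat U^\pi(x)\le\mu\cdot\mathbf z\le\mathbb E_\nu[\mu\cdot\mathbf Z]$, which contradicts the definition of $B$. Therefore $\Pr(B)\le e^{-x}$. Letting $\epsilon\downarrow0$ completes the proof. □

## 5 Relating to BEB and BOKLE

In this section, we express the bound through reward bonuses. Let

$$d_e=\sum_{j\ge0}\gamma^j\Pr\big((s_j,a_j)=e\big)$$

be the occupancy of $e$ under $\pi$ in the mean model $\bar P$. Define

$$v=\gamma^2\sum_e\frac{d_e^2\,\mathrm{Var}_{\mathbf q_e}[V^\pi_{\bar P}]}{n_e},\qquad N=\min_{e:\,d_e>0}\frac{n_e}{d_e}.$$

The quantity $v$ is the delta-method variance of $J^\pi(\Theta)$, and $N$ is an effective number of trajectories.

**Proposition 1** *For all $\eta,x\ge0$ and $\epsilon\in(0,1)$,*

$$U_\eta^\pi(x)\le J^\pi(\bar P)+\gamma H\eta\sum_e\frac{d_e}{n_e}+\gamma H\sqrt{\frac x2\sum_e\frac{d_e^2}{n_e}}, \tag{5}$$

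$$U_2^\pi(x)\le J^\pi(\bar P)+\frac1{1-\epsilon}\left[\sqrt{2xv}+3H\sum_e\frac{d_e}{n_e}+\Big(2+\frac1\epsilon\Big)\frac{xH}{N}\right]. \tag{6}$$

The proof is in Appendix C. By Theorem 1, the right-hand sides of Eq. (5) with $\eta=2$ and of Eq. (6) bound $J^\pi(\Theta)$ with probability at least $1-e^{-x}$.

The first two terms of Eq. (5) are the value of $\pi$ in the mean model with reward bonus $2\gamma H/n_e$. This is a bonus of the BEB form. It also has the order in $n_e$ of the bonus that Lee et al. (2019) derive from BOKLE's radius $O(1/n_e^2)$. Adding one square root for the entire MDP turns this value into a credible bound.

For comparison, consider a deterministic policy and $x=\log(1/\delta)$. Let $\sigma_e^2$ be the $e$-th term of $v$. The leading terms of the width are

$$\sqrt{2\log(|S|/\delta)}\ \sum_e\sigma_e\quad\text{for separate KL balls,}\qquad\sqrt{2\log(1/\delta)\sum_e\sigma_e^2}\quad\text{for the joint ball.}$$

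When $M$ pairs contribute equally, the second is smaller by a factor of at least $\sqrt M$. Equation (6) shows that this gain does not require the counts to grow with the size of the model, since its remainder does not involve $|S|$ or $|A|$.

## 6 Examples

Two families of MDPs show that each ingredient of Theorem 1 and Corollary 1 is needed. In both, $\mu$ is uniform on states $1,\dots,M$. An absorbing state has all its Dirichlet mass on itself.

**Proposition 2**

1. *For every $\eta<1/4$, $x\ge0$ and $\epsilon>0$, there is a one-action instance with $\Pr(J^\pi(\Theta)>U^\pi_\eta(x))\ge1-\epsilon$.*
2. *For every $\eta\ge0$ and $c\in(0,1)$, there are $x>0$ and a one-action instance with $\Pr(J^\pi(\Theta)>U_\eta^\pi(cx))>e^{-x}$.*
3. *For every $\eta\ge0$, $c\in(0,1)$ and $\epsilon>0$, there is an instance in which, with probability at least $1-\epsilon$, $J^*(\Theta)$ exceeds $U_\eta^\pi(c|S|\log|A|)$ for all deterministic $\pi$.*

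**Proof** *Parallel loops.* Each state $i\le M$ has reward 1. It has parameter $n(1-q)$ on itself and $nq$ on an absorbing state with reward 0 and count $M$. Choose $q>0$ with $\eta<(1-q)/4$, and let $\gamma=1/(1+q)$, so that $\gamma q=1/H$.

The value of state $i$ is $\phi(\theta_i)=1/(1-\gamma+\gamma\theta_i)$, where the $\theta_i\sim\mathrm{Beta}(nq,n(1-q))$ are independent. We have $\phi(q)=H/2$, and a Taylor expansion gives

$$\mathbb E[\phi(\theta_i)]=\frac H2+\frac{\gamma(1-q)H^2}{8n}+o(1/n).$$

Each of these states has occupancy $H/(2M)$. Equation (5) therefore gives

$$\limsup_{M\to\infty}U^\pi_\eta(x)\le\frac H2+\frac{\gamma\eta H^2}{2n}.$$

For a large fixed $n$, this is less than $\mathbb E[\phi(\theta_i)]$. The law of large numbers proves part 1.

*Parallel gambles.* Each state $i\le M$ has reward 0. Every action has parameters $(n/2,n/2)$ on two absorbing states, which have rewards 1 and 0 and counts $n^2$. Fix $M$, $|A|$, $\gamma$ and a budget $X$. For every deterministic policy, Eq. (5) gives

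$$U_\eta^\pi(X)\le\gamma H\Big[\frac12+\sqrt{\frac X{2Mn}}+O(1/n)\Big].$$

On the other hand, $J^*(\Theta)=\gamma HM^{-1}\sum_i\max_a\theta_{ia}$, and the variables $2\sqrt n(\theta_{ia}-1/2)$ converge to independent standard normals $G_{ia}$. Hence

$$\liminf_{n\to\infty}\ \Pr\Big(J^*(\Theta)>\max_\pi U^\pi_\eta(X)\Big)\ge\Pr\Big(\frac1M\sum_i\max_aG_{ia}>\sqrt{2X/M}\Big).$$

For $M=|A|=1$ and $X=cx$, the right-hand side is $e^{-cx(1+o(1))}$ as $x\to\infty$. This proves part 2. For part 3, choose $|A|$ so large that $\mathbb E[\max_aG_{ia}]>\sqrt{2c\log|A|}$, set $X=c(M+2)\log|A|$, and take $M$ large. □

Part 1 includes $\eta=0$. Without a correction, no radius independent of the model makes the joint ball credible.

## 7 Conclusion

We showed that, for evaluating a policy under a Dirichlet belief, one KL budget of $\log(1/\delta)$ can be shared by the whole MDP. The only cost paid at every pair is the relabeling of two pseudo-counts. To our knowledge, this is the first finite-sample credible bound for MDPs with cycles that has the delta-method variance and a dimension-free remainder.

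Several questions remain. The smallest valid $\eta$ lies in $[1/4,2]$, and we have not determined it. Our proof does not cover a finite horizon with transitions shared across stages, where one row multiplies several different value vectors. Finally, Lemma 1 uses only the independence of the rows, so a multinomial analogue of Lemma 2 would lead to a frequentist version.

## Appendix A: Convexity of the program

Concavity of $h$ gives $\Psi_e\ge0$. Hence the point with all $z_s=t_e=H$ is feasible in Eq. (3).

We use the logarithmic variables of geometric programming (Boyd and Vandenberghe 2004). In these variables, $\mu\cdot\mathbf z$ is convex. After division by $z_s$, each Bellman constraint bounds a nonnegative combination of exponentials by 1. Each $I_e$ is a supremum of affine functions.

Evaluating $I_e$ is itself a concave maximization. Up to a constant, the first two terms of $\Psi_e$ equal

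$$\sum_ik_i\log\frac{k_i}{k}+\sum_i(\alpha_{ei}-k_i)\log\frac{\alpha_{ei}-k_i}{n_e-k},$$

which is convex by the joint convexity of relative entropy. The last term is an increasing convex function of $\max_ik_i/\alpha_{ei}$.

## Appendix B: Proofs of the lemmas

### B.1 Proof of Lemma 1

We prove a more general statement. Let $\{T_e\}$ and $\{T'_e\}$ be two families of independent random maps $\mathbb R^{S\times A}\to\mathbb R$, all $\gamma$-Lipschitz in the maximum norm. Suppose that $T_e(\mathbf y)$ and $T'_e(\mathbf y)$ have the same law for each fixed $e$ and $\mathbf y$. Then the unique fixed points of the two families have the same law.

Take the two families independent of each other. It suffices to replace one map $T_e$ at a time, conditionally on all the other maps. We freeze coordinate $e$, in the spirit of the absorbing MDPs of Agarwal et al. (2020).

For $t\in\mathbb R$, let $\mathbf y(t)$ be the unique vector that has $y_e=t$ and satisfies the fixed-point equations of the other coordinates. This curve does not depend on $T_e$. Moreover,

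$$\|\mathbf y(t)-\mathbf y(t')\|_\infty\le\max\big\{|t-t'|,\ \gamma\|\mathbf y(t)-\mathbf y(t')\|_\infty\big\},$$

so the curve is 1-Lipschitz. Thus $t-T_e(\mathbf y(t))$ is continuous and increases with slope at least $1-\gamma$. It has a unique zero $t^*$, and the fixed point of the full system is $\mathbf y(t^*)$. For every $t$,

$$\Pr(t^*\le t)=\Pr\big(T_e(\mathbf y(t))\le t\big).$$

The right-hand side is unchanged when $T_e$ is replaced by $T'_e$. Hence so is the law of $\mathbf y(t^*)$.

To obtain the lemma, let $V_{\mathbf y}(s)=\sum_a\pi(a|s)[R(s,a)+\gamma y_{sa}]$, and take

$$T_e(\mathbf y)=\boldsymbol\theta_e\cdot V_{\mathbf y},\qquad T'_e(\mathbf y)=\mathcal Q_e(\tau_e;V_{\mathbf y}).$$

These have the same law for fixed $\mathbf y$. Both are $\gamma$-Lipschitz, because $\mathcal Q_e(\tau;\cdot)$ is monotone and commutes with adding constants. □

### B.2 Proof of Lemma 2

We drop the subscript $e$ and restrict all vectors to the support of $\boldsymbol\alpha$. Let

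$$w_i=k_i/k,\qquad b_i=\alpha_i/w_i,\qquad b=\min_ib_i,\qquad\lambda=1-k/b.$$

Then $\sum_iw_ib_i=n$, $0<k<b\le n$ and $\lambda=1-\max_ik_i/\alpha_i$.

**Step 1: A comparison density.** Define $\Lambda$ on $(-\infty,b)$ by $\Lambda(0)=0$ and

$$\Lambda'(\kappa)=\log(n-\kappa)-\sum_iw_i\log(b_i-\kappa).$$

Differentiation shows that $\Lambda(\kappa)=nh(\kappa/n)-\sum_i\alpha_ih(\kappa/b_i)$ for $0<\kappa<b$. Hence $\Psi(\mathbf k)=\Lambda(k)-2\log\lambda$. Using $\sum_iw_ib_i=n$, we also have

$$\Lambda''(\kappa)=\sum_i\frac{w_i}{b_i-\kappa}-\frac1{n-\kappa}=\sum_i\frac{w_i(b_i-n)^2}{(b_i-\kappa)(n-\kappa)^2}. \tag{7}$$

Suppose that $b<n$. Then $\Lambda'$ is a smooth increasing bijection from $(-\infty,b)$ onto $(0,\infty)$. Let $\kappa(y)$ be its inverse, and let

$$\Lambda^*(y)=\sup_{\kappa<b}\{\kappa y-\Lambda(\kappa)\}.$$

The function $\Lambda^*$ is nonnegative, is infinite for $y<0$, and has derivative $\kappa(y)$ for $y>0$. Since $\kappa(y)\to b>0$ as $y\to\infty$, there is a probability density $f\propto e^{-\Lambda^*}$ on $(0,\infty)$.

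If $b=n$, then all $b_i$ equal $n$. In this case we set $\kappa(y)=n$ and $f(y)=ne^{-ny}$.

In both cases, for every $y>0$ and with $\kappa=\kappa(y)\le b$,

$$f'(y)=-\kappa f(y),\qquad e^y\prod_i(b_i-\kappa)^{w_i}=n-\kappa. \tag{8}$$

Let $\bar F(y)=\int_y^\infty f$ for $y>0$, and let $\bar F(y)=1$ for $y\le0$.

**Step 2: A maximum principle.** We show that

$$\Pr(\boldsymbol\theta\cdot\mathbf u\le1)\le\bar F\Big(\sum_iw_i\log u_i\Big)\qquad\text{for all }\mathbf u>0. \tag{9}$$

Let $D(\mathbf u)$ be the left-hand side minus the right-hand side. It is upper semicontinuous. Suppose that it takes a value $\epsilon>0$.

On the set $\{D\ge\epsilon\}$, we have $\Pr(\theta_i\le1/u_i)\ge\epsilon$, so each $u_i$ is bounded above. We also have $\sum_iw_i\log u_i>0$, so each $u_i$ is bounded away from zero. Hence $D$ attains its maximum at some $\mathbf u>0$ with $y:=\sum_iw_i\log u_i>0$.

Put $c_i=u_i-1$, $m=\sum_i\alpha_ic_i$ and $\rho=\sum_iw_ic_i$. Jensen's inequality gives $\rho\ge e^y-1>0$. For $r$ near 0, consider the curve

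$$u_i(r)=1+c_ie^{-ru_i},$$

and define $g(r)=\Pr(\boldsymbol\theta\cdot\mathbf u(r)\le1)$ and $\ell(r)=\sum_iw_i\log u_i(r)$. Since $u_i'(0)=-c_iu_i$ and $u_i''(0)=c_iu_i^2$,

$$\ell'(0)=-\rho,\qquad\ell''(0)=\sum_iw_i(c_iu_i-c_i^2)=\rho.$$

To differentiate $g$, write $\theta_i=\Gamma_i/\sum_j\Gamma_j$ with independent $\Gamma_i\sim\mathrm{Gamma}(\alpha_i,1)$. Let $X=\sum_ic_i\Gamma_i$ and $W=\sum_ic_i^2\Gamma_i$. The variable $X$ has no atoms, because $\mathbf c\ne0$. Removing the common factor $e^{-r}$ and changing the rates of the gamma variables gives

$$g(r)=\Pr\Big(\sum_ic_ie^{-rc_i}\Gamma_i\le0\Big)=\mathbb E\Big[\mathbf 1_{X\le0}\,\exp\Big(rm-\sum_i(e^{rc_i}-1)\Gamma_i\Big)\Big].$$

For small $r$, the derivatives of the integrand are dominated by a polynomial in the $\Gamma_i$ times $\exp(\frac12\sum_i\Gamma_i)$. Therefore

$$g'(0)=\mathbb E[\mathbf 1_{X\le0}(m-X)],\qquad g''(0)=\mathbb E\big[\mathbf 1_{X\le0}\big((m-X)^2-W\big)\big].$$

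Integration by parts gives $\mathbb E[(\Gamma_i-\alpha_i)\varphi]=\mathbb E[\Gamma_i\,\partial_i\varphi]$ for Lipschitz $\varphi$. Take $\varphi=\min(X,0)$, multiply by $c_i$, and sum over $i$. This yields $\mathbb E[\mathbf 1_{X\le0}X(X-m)]=\mathbb E[\mathbf 1_{X\le0}W]$, which is the identity

$$g''(0)=m\,g'(0).$$

The function $g(r)-\bar F(\ell(r))$ has a maximum at $r=0$. Its first derivative vanishes there, so $g'(0)=f(y)\rho$. By Eq. (8), its second derivative is

$$g''(0)+f'(y)\rho^2+f(y)\rho=f(y)\,\rho\,(1+m-\kappa\rho).$$

The weighted arithmetic–geometric mean inequality and Eq. (8) give

$$m-\kappa\rho=\sum_iw_i(b_i-\kappa)u_i-(n-\kappa)\ \ge\ e^y\prod_i(b_i-\kappa)^{w_i}-(n-\kappa)=0.$$

The second derivative is thus strictly positive at a maximum. This contradiction proves Eq. (9).

Now apply Eq. (9) to $\mathbf u=\mathbf z/\mathcal Q(\tau;\mathbf z)$. Its left-hand side is at least $\tau$, so $\sum_iw_i\log u_i\le\bar F^{-1}(\tau)$. The first claim of the lemma follows with $\xi=k\bar F^{-1}$.

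**Step 3: The exponential moment.** It remains to show that

$$\int_0^1e^{\xi(\tau)}d\tau=\int_0^\infty e^{ky}f(y)\,dy\le e^{\Lambda(k)}\lambda^{-2}.$$

If $b=n$, the integral is $1/\lambda$ and $\Lambda=0$. Suppose that $b<n$. For $j\in\{0,k\}$, define

$$\Lambda_j(r)=\Lambda(j+r)-\Lambda(j)-r\Lambda'(j)\qquad(r<b-j),$$

and let $\Lambda_j^*\ge0$ be its Legendre transform. With $y=\Lambda'(j)+\zeta$, we have $\Lambda_j^*(\zeta)=\Lambda^*(y)-jy+\Lambda(j)$. Hence

$$\int_0^\infty e^{ky}f(y)\,dy=e^{\Lambda(k)}\,\frac{\int_{\mathbb R}e^{-\Lambda_k^*(\zeta)}d\zeta}{\int_{\mathbb R}e^{-\Lambda_0^*(\zeta)}d\zeta}. \tag{10}$$

For $\beta\ge b$ and $r<b$, we have $\beta-k-\lambda r\ge\lambda(\beta-r)$. Applying this to the three factors in each denominator of Eq. (7) gives $\Lambda''(k+\lambda r)\le\lambda^{-3}\Lambda''(r)$. Integrating twice from $r=0$ gives $\Lambda_k(\lambda r)\le\lambda^{-1}\Lambda_0(r)$. Consequently,

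$$\Lambda_k^*(\zeta)\ge\sup_{r<b}\big\{\lambda r\zeta-\lambda^{-1}\Lambda_0(r)\big\}=\lambda^{-1}\Lambda_0^*(\lambda^2\zeta)\ge\Lambda_0^*(\lambda^2\zeta).$$

The ratio in Eq. (10) is therefore at most $\lambda^{-2}$. □

### B.3 Proof of Lemma 3

We again drop the subscript $e$. If $n\le2$, let $\mathbf q'$ and $\mathbf p$ both be the point mass at $\star$.

Otherwise, obtain $\boldsymbol\alpha'$ by moving to $\star$ the two units of mass with the largest values of $z_i$. There is then a level $z^\circ>0$ such that the removed mass lies on $\{z_i\ge z^\circ\}$ and the retained mass lies on $\{z_i\le z^\circ\}$. If $\mathbf q'\cdot\mathbf z\le t$, take $\mathbf p=\mathbf q'$.

In the remaining case, consider $p_i\propto q'_i/(1+\omega z_i)$ on $S\cup\{\star\}$. The mean $\mathbf p\cdot\mathbf z$ is continuous in $\omega$ and exceeds $t$ at $\omega=0$. It tends to 0 as $\omega\to\infty$, because $q'_\star>0$. Choose $\omega>0$ with $\mathbf p\cdot\mathbf z=t$. Summing $p_i(1+\omega z_i)$ over $i$ identifies the normalizing factor as $1+\omega t$, so

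$$nD_{KL}(\mathbf q'\|\mathbf p)=\sum_{i\in S}\alpha'_i\log(1+\omega z_i)-n\log(1+\omega t). \tag{11}$$

Let $u_i=\min(z_i,z^\circ)$ and $k_i=\alpha_i\omega u_i/(1+\omega u_i)$. Recall that $r\log y+h(r)\le\log(1+y)$, with equality at $r=y/(1+y)$. Since $u_i\le z_i$ and $u_i\le z^\circ$,

$$\begin{aligned}
I(t,\mathbf z)&\ge\sum_i\Big[k_i\log(\omega u_i)+\alpha_ih\Big(\frac{k_i}{\alpha_i}\Big)\Big]-\Big[k\log(\omega t)+nh\Big(\frac kn\Big)\Big]-2\log(1+\omega z^\circ)\\
&\ge\sum_i\alpha_i\log(1+\omega u_i)-2\log(1+\omega z^\circ)-n\log(1+\omega t).
\end{aligned}$$

We have $u_i=z^\circ$ on the two removed units and $u_i=z_i$ on the retained mass. The last expression therefore equals Eq. (11). □

## Appendix C: Proof of Proposition 1

Let $P$ and $\{\mathbf q'_e\}$ be feasible in Eq. (2). Write

$$x_e=n_eD_{KL}(\mathbf q'_e\|\mathbf p_e),\qquad\beta_e=(\mathbf p_e-\mathbf q_e)\cdot V_P^\pi,\qquad\Delta=V_P^\pi-V_{\bar P}^\pi.$$

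Subtracting the two Bellman equations gives

$$\Delta(s)=\gamma\sum_a\pi(a|s)\big[\beta_{sa}+\mathbf q_{sa}\cdot\Delta\big],\qquad\Delta_0:=J^\pi(P)-J^\pi(\bar P)=\gamma\sum_ed_e\beta_e. \tag{12}$$

By Pinsker's inequality, the total variation distance between $\mathbf p_e$ and $\mathbf q_e$ is at most $\eta/n_e+\sqrt{x_e/(2n_e)}$. Since $0\le V_P^\pi\le H$, Eq. (12) and the Cauchy–Schwarz inequality prove Eq. (5).

For Eq. (6), let $\eta=2$. If some $\beta_e<0$, replace both $\mathbf p_e$ and $\mathbf q'_e$ by $\mathbf q_e$. This preserves feasibility and, by monotonicity of the Bellman operator, does not decrease the value. Each row is replaced at most once. We may thus assume that all $\beta_e\ge0$, so that $0\le\Delta\le H$.

**One row.** Let $C=x_e/n_e$, $\mathbf y=V_P^\pi-\mathbf q'_e\cdot V_P^\pi$ and $\sigma^2=\mathrm{Var}_{\mathbf q'_e}[V_P^\pi]$. For $0<r<1/H$, the Donsker–Varadhan inequality gives

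$$C\ge\sum_iq'_{ei}\log(1-ry_i)-\log(1-r\,\mathbf p_e\cdot\mathbf y)\ge-\frac{r^2\sigma^2}{2(1-rH)}+r\,\mathbf p_e\cdot\mathbf y.$$

Optimizing over $r$ yields $\mathbf p_e\cdot\mathbf y\le\sigma\sqrt{2C}+HC$. Relabeling raises the mean of $V_P^\pi$ by at most $2H/n_e$ and its variance by at most $2H^2/n_e$. Using $2\sqrt{x_e}\le1+x_e$, we obtain

$$\beta_e\le\sqrt{\frac{2x_e}{n_e}}\Big(\sqrt{\mathrm{Var}_{\mathbf q_e}[V_{\bar P}^\pi]}+\sqrt{\mathrm{Var}_{\mathbf q_e}[\Delta]}\Big)+\frac{(3+2x_e)H}{n_e}. \tag{13}$$

**Total variance.** We use a telescoping argument of the kind in Azar et al. (2013). Let $d(s)=\sum_ad_{sa}$ and $m(s)=\gamma\sum_a\pi(a|s)\,\mathbf q_{sa}\cdot\Delta$, so that $0\le m\le\Delta$. The occupancies satisfy $\gamma\sum_ed_eq_{es}=d(s)-\mu(s)$. Together with Jensen's inequality and Eq. (12), this gives

$$\gamma\sum_ed_e\mathrm{Var}_{\mathbf q_e}[\Delta]\le\sum_sd(s)\big[\Delta(s)^2-m(s)^2\big]\le2H\sum_sd(s)\big[\Delta(s)-m(s)\big]=2H\Delta_0.$$

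Substitute Eq. (13) into Eq. (12), and use the Cauchy–Schwarz inequality and $d_e/n_e\le1/N$. The result is

$$\Delta_0\le\sqrt{2xv}+2\sqrt{\frac{xH\Delta_0}{N}}+3H\sum_e\frac{d_e}{n_e}+\frac{2xH}{N}.$$

The second term is at most $\epsilon\Delta_0+xH/(\epsilon N)$, which proves Eq. (6). □
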